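\documentclass[a4paper,11pt]{article}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[top=2.5cm,bottom=2.5cm,left=2cm,right=2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\def\R{\mathbb{R}} \def\E{\mathbb{E}} \def\P{\mathbb{P}}
\def\cD{\mathcal{D}} \def\cN{\mathcal{N}} \def\cK{\mathcal{K}}
\def\va{\bm{a}} \def\vb{\bm{b}} \def\ve{\bm{e}} \def\vh{\bm{h}}
\def\vm{\bm{m}} \def\vp{\bm{p}} \def\vu{\bm{u}} \def\vw{\bm{w}}
\def\vx{\bm{x}} \def\vy{\bm{y}} \def\vz{\bm{z}}
\def\vbeta{\bm{\beta}} \def\vdelta{\bm{\delta}}
\def\fbo{\hat f_{\rm bo}} \def\fu{\hat f_{\rm unif}}
\def\Op{O_{\prec}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{Bayesian uncertainty at every test point\\ in high-dimensional linear classification}
\author{Claude}
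\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier is often asked for its confidence on inputs that were chosen after training. For probit
classification with a number of Gaussian samples proportional to the dimension, the Bayesian confidence
is known on a fresh random input, where a Gaussian formula is exact. We determine it on all inputs
simultaneously, in terms of the data and the posterior mean, at every sample ratio and noise level.
Every one-dimensional marginal of the posterior is asymptotically, in total variation, the sum of a
Gaussian and of independent skew-normal variables attached to individual training points. The weights
come from a formula for the posterior covariance, which holds in operator norm and contains a rank-one
correction. We then study calibration on test points that may depend on the data. Our formula is
asymptotically calibrated in this sense, and no Gaussian approximation of the posterior is. With noisy
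labels, every predictor that is calibrated in this sense memorises almost all of its training inputs.
\end{abstract}

\section{Introduction}

A predicted probability is useful only if it can be trusted on the input to which it is applied. That
input need not be a new draw from the training distribution. An active learner, an auditor and an
adversary all look at the fitted model first and choose the input afterwards. In high dimensions they
can easily reach sets of inputs that a random test sample never visits.

Exact theory has so far dealt with the random test sample. Clart\'e, Loureiro, Krzakala and
Zdeborov\'a \cite{CLKZ} consider probit classification with $n\approx\alpha d$ Gaussian samples in
dimension $d$. They show that generalised approximate message passing (GAMP) reproduces the Bayesian
confidence sample by sample, and that this confidence is calibrated. Their Lemma~3.1 holds with high
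probability over a fresh input. The Bayesian predictor itself has a stronger property: it stays
calibrated however the test point is computed from the training set.

This difference raises two questions. a) What is the Bayesian confidence at \emph{every} input,
including the exceptional ones? b) What must a predictor retain about the data in order to be calibrated
on all of them? The first question asks for all one-dimensional marginals of the posterior at once, in
a regime where the Bernstein--von Mises theorem fails. The usual cavity argument does not give them,
because it needs a direction that is independent of the sample being removed. We apply the cavity method
to whole cumulant tensors, and choose the direction only at the end.

\paragraph{Main contributions --}
\begin{itemize}
\item We find the posterior covariance up to an error $d^{-1/4+\varepsilon}$ in operator norm
(Theorem~\ref{thm:cov}). This holds for all $\alpha>0$ and all noise levels, the noiseless perceptron
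included.
\item We find all higher cumulants of all marginals to the same accuracy, and the marginals themselves
in total variation, uniformly over directions (Theorem~\ref{thm:main}). This is the main result. It
answers a), and gives a predictor that is calibrated for every rule of selecting the test point
(Theorem~\ref{thm:cal}).
\item Every Gaussian approximation, such as GAMP, Laplace or expectation propagation, has a
non-vanishing error at some input (Theorem~\ref{thm:gauss}). Without noise, we also find the exact
worst-case disagreement between the Bayesian classifier and the best linear one
(Theorem~\ref{thm:depth}).
\item With noise, any function within a small constant of the Bayesian confidence in uniform norm
determines most training inputs to small error (Theorem~\ref{thm:mem}). This answers b).
\end{itemize}

\paragraph{Related work --}
\textbf{Exact asymptotics for uncertainty:} The Bayes error of this model was established in
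\cite{BKMMZ}. Calibration on fresh inputs is analysed in \cite{Bai,CLKZ,LiSur}. The closest rigorous
result on marginals that we know is by S\'aenz and Sur \cite{SS}, who find the law of finitely many
prespecified coordinates in generalised linear models with strongly log-concave product priors.
Coordinate marginals in linear regression are treated in \cite{CFLM}. Those works allow more general
priors than we do, but they do not cover directions chosen from the data. Gaussian approximations of the
whole posterior are available when $n\gg d^2$ \cite{Kat}. The probit posterior is exactly a unified
skew-normal law \cite{Dur}, whose representation involves $n$ \emph{dependent} truncated Gaussians.

\noindent\textbf{Corrections to Gaussian approximations:} The site laws used below are the tilted
distributions of adaptive TAP and expectation propagation \cite{OW,Minka}. The skewness of marginals at
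training points is well known \cite{KR}. The idea of correcting other marginals with the site laws, or
with their cumulants, appears as an approximation scheme in \cite{CH,OPW}. Theorem~\ref{thm:main} proves
that a correction of this type is asymptotically exact in all directions at once.

\noindent\textbf{Covariances of mean-field models:} For the Sherrington--Kirkpatrick model at high
temperature, the covariance is bounded in operator norm \cite{EG,BXY}, and it is close in that norm to a
resolvent when there is no external field \cite{BSXY}. With a field, a rank-one correction is expected,
and operator-norm convergence is posed as a question in \cite[Remark~1.3]{BXY}. Theorem~\ref{thm:cov} is
the corresponding statement for the probit posterior. Two of our tools are borrowed: the two-replica
treatment of cavity fields \cite{Tal}, and the control of cumulant tensors through Appell polynomials
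and the Poincar\'e inequality (see \cite{Ans,BKL,BK}).

\noindent\textbf{Geometry and memorisation:} Gr\"unbaum's inequality was applied to Bayes point machines
in \cite{GNT}. Brown et al.\ \cite{Brown} construct tasks in which accuracy forces memorisation.
Recovering hidden vectors from higher moments is the idea behind independent component analysis and the
attack in \cite{NR}.

\paragraph{Notation --} We use bold letters for vectors, $|\cdot|$ for the Euclidean norm of a vector or
tensor, and $\|\cdot\|$ for the operator norm. The standard normal distribution function is $\Phi$, and
$\kappa_k$ is the $k$th cumulant. We write $X\prec Y$, or $X=\Op(Y)$, if
$\P(|X|>d^{\varepsilon}Y)\le d^{-Q}$ for all $\varepsilon,Q>0$ and all large $d$, uniformly in any sample
indices. The constants $c,C>0$ do not depend on $d$.

\section{Setting}

\noindent\textbf{The data model --} As in \cite{CLKZ}, let $\vw_\star\sim\cN(0,I_d)$,
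$\vx^\mu\sim\cN(0,I_d/d)$ and $\xi^\mu\sim\cN(0,1)$ be independent, and let
$y^\mu={\rm sign}(\vw_\star\cdot\vx^\mu+\tau\xi^\mu)$ for $\mu\le n$. We fix $\tau\ge0$ and let
$n/d\to\alpha\in(0,\infty)$. Put $\varphi(z)=\Phi(z/\tau)$, read as $\mathbf 1(z>0)$ if $\tau=0$. The
signed inputs $\va_\mu=y^\mu\vx^\mu$ are the rows of a matrix $A$. Given the data $\cD$, the posterior is
\[
 \pi({\rm d}\vw)\propto\cN(\vw|0,I_d)\prod_{\mu=1}^n\varphi(\va_\mu\cdot\vw)\,{\rm d}\vw .
\]
We denote its mean by $\vm$ and its covariance by $\Sigma$.

\medskip\noindent\textbf{Considered classifiers --} The oracle confidence is
$f_\star(\vx)=\varphi(\vw_\star\cdot\vx)$. The Bayesian confidence is
$\fbo(\vx)=\P(\vx\cdot\vw+\tau\xi>0\,|\,\cD)$, with $\vw\sim\pi$ and an independent $\xi\sim\cN(0,1)$.
Replacing $\pi$ by $\cN(\vb,B)$, with $B$ positive definite, gives the \emph{Gaussian predictor}
\[
 \hat f_{\vb,B}(\vx)=\Phi\Big(\vb\cdot\vx\big/\sqrt{\tau^2+\vx^\top B\vx}\Big).
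\]
The GAMP predictor of \cite{CLKZ} has this form with diagonal $B$.

\medskip\noindent\textbf{Site laws --} For $\omega\in\R$ and $V>0$, the \emph{site law} $P_{\omega,V}$
has density proportional to $\varphi(z)\cN(z|\omega,V)$. It is the extended skew-normal law of
\begin{equation}\label{eq:site}
 \omega+\sqrt V\big(\rho\,T+\sqrt{1-\rho^2}\,\xi\big),\qquad \rho^2=\frac V{V+\tau^2},
\end{equation}
where $T$ is a standard normal, independent of $\xi$, conditioned to exceed $-\omega/\sqrt{V+\tau^2}$.
Its mean is an increasing function of $\omega$, with range $\R$ if $\tau>0$ and $(0,\infty)$ if $\tau=0$.

Set $V=1-|\vm|^2/d$, and let $\omega_\mu$ be the number for which $P_{\omega_\mu,V}$ has mean
$\va_\mu\cdot\vm$. Denote the variance of this law by $v_\mu$ and its cumulants by $\kappa_{k,\mu}$. Given
$\cD$, let $\zeta_1,\dots,\zeta_n$ be \emph{independent} variables with these laws, standardised to mean
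zero and variance one. The skewness $\gamma_\mu=\kappa_3(\zeta_\mu)$ is positive, because
$(\log\Phi)'''>0$ \cite{Sam}.

\medskip\noindent\textbf{Uncertainty and calibration --} A \emph{predictor} is a Borel function
$\hat f\in[0,1]$ of $\cD$ and $\vx\ne0$ such that $\hat f(-\vx)=1-\hat f(\vx)$. We take the calibration of
\cite{CLKZ}, but let the test point be any measurable function $\vx(\cD)\neq0$:
\[
 \Delta_p=p-\E\big[f_\star(\vx(\cD))\,\big|\,\hat f(\vx(\cD))=p\big],\qquad
 \overline\Delta(\hat f)=\sup_{\vx(\cdot)}\E\big|\Delta_{\hat f(\vx(\cD))}\big| .
\]
Thus $\overline\Delta$ is the expected calibration error under the least favourable selection rule.

\section{Technical theorems}

We begin with the covariance. Define
\[
 D_\mu=\frac1{v_\mu}-\frac1V,\qquad \beta_\mu=\frac{\kappa_{3,\mu}}{2V^2v_\mu},\qquad
 \chi_\mu=\frac{2v_\mu(V-v_\mu)-\kappa_{4,\mu}+\kappa_{3,\mu}^2/v_\mu}{2V^3}.
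\]
All three are non-negative, as shown in the appendices. With $D={\rm diag}(D_\mu)$, let
\begin{equation}\label{eq:H}
 H=I_d+A^\top DA-\frac{2V}{d+\sum_\mu\chi_\mu}\,(A^\top\vbeta)(A^\top\vbeta)^\top .
\end{equation}

\begin{theorem}[Posterior covariance]\label{thm:cov}
Let $\alpha>0$ and $\tau\ge0$. With probability $1-O(d^{-Q})$ for every $Q$, we have $V\ge c$ and $H$ is
positive definite. Moreover,
\[
 \|H\Sigma-I_d\|\prec d^{-1/4},\qquad \|\Sigma-H^{-1}\|\prec d^{-1/4}.
\]
\end{theorem}

The first two terms of \eqref{eq:H} have the form of the precision matrix in expectation propagation.
The last one arises because a unit tilt of the posterior can shift the common cavity variance by
$d^{-1/2}$, and all $n$ sites respond to this shift together. Its norm stays bounded away from zero, for
instance when $\alpha<1$ or $\tau=0$ (Appendix~\ref{app:typical}).

For $\vx\ne0$, define
\[
 \sigma(\vx)^2=\vx^\top H^{-1}\vx,\qquad
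 r_\mu(\vx)=\frac{\va_\mu^\top H^{-1}\vx}{\sqrt{v_\mu}\,\sigma(\vx)},\qquad
 S(\vx)=\{\mu:|r_\mu(\vx)|\ge d^{-1/8}\}.
\]
Asymptotically, $r_\mu(\vx)$ is the posterior correlation of $\vx\cdot\vw$ with $\va_\mu\cdot\vw$. Given
$\cD$, we compare
\begin{equation}\label{eq:Y}
 Y_{\vx}=\frac{\vx\cdot(\vw-\vm)}{\sigma(\vx)}\qquad\text{with}\qquad
 \hat Y_{\vx}=\sum_{\mu\in S(\vx)}r_\mu(\vx)\,\zeta_\mu
 +\Big(1-\sum_{\mu\in S(\vx)}r_\mu(\vx)^2\Big)_+^{1/2}\xi',
\end{equation}
where $\vw\sim\pi$ and $\xi'$ is another independent standard normal.

\begin{theorem}[All marginals of the posterior]\label{thm:main}
Let $\alpha>0$ and $\tau\ge0$. For every fixed $k\ge3$,
\begin{equation}\label{eq:cum}
 \sup_{\vx\ne0}\Big|\kappa_k(Y_{\vx})-\sum_{\mu=1}^n\kappa_k(\zeta_\mu)\,r_\mu(\vx)^k\Big|\prec d^{-1/4}.
\end{equation}
Furthermore, $\sup_{\vx\ne0}d_{\rm TV}(Y_{\vx},\hat Y_{\vx})\to0$ in probability. Consequently the predictor
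\[
 \fu(\vx)=\P\big(\vx\cdot\vm+\sigma(\vx)\hat Y_{\vx}+\tau\xi>0\,\big|\,\cD\big)
\]
satisfies $\sup_{\vx\ne0}|\fu(\vx)-\fbo(\vx)|\to0$ in probability.
\end{theorem}

On the exceptional event of Theorem~\ref{thm:cov} we set $\fu=1/2$. For a fresh Gaussian input,
$r_\mu(\vx)\prec d^{-1/2}$ and $\sigma(\vx)^2=V+o(1)$. Then $S(\vx)$ is empty, and we recover the formula
$\Phi(\vx\cdot\vm/\sqrt{\tau^2+V})$ of \cite{CLKZ}. For other inputs, all departure from normality comes
from the few training points that are strongly correlated with $\vx$, and these contribute independently.
Uniform accuracy is exactly what calibration under selection requires.

\begin{theorem}[Calibration under selection]\label{thm:cal}
Every predictor satisfies $\overline\Delta(\hat f)=\E\sup_{\vx\ne0}|\hat f(\vx)-\fbo(\vx)|$. In particular,
$\overline\Delta(\fu)\to0$.
\end{theorem}

Appendix~\ref{app:cavity} establishes the cavity estimates, and Appendix~\ref{app:proofs} proves the
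theorems of this section and the next.

\section{Results for uncertainty estimation}

\subsection{Bayes versus Gaussian uncertainty}

The non-Gaussian terms in \eqref{eq:Y} cannot be absorbed into a better mean or covariance, even on
inputs of bounded norm.

\begin{theorem}\label{thm:gauss}
For $\alpha>0$ and $\tau\ge0$ there is $c>0$ such that, with probability tending to one,
\[
 \inf_{\vb,B}\ \sup_{0<|\vx|\le2}|\hat f_{\vb,B}(\vx)-\fbo(\vx)|\ge c .
\]
\end{theorem}

By Theorem~\ref{thm:cal}, $\liminf\overline\Delta\ge c$ for GAMP and for every other Gaussian
approximation. So the exceptional set of inputs in \cite[Lemma~3.1]{CLKZ} cannot be removed.

\subsection{Bayes versus linear decisions}

Suppose that the linear classifier $\vm$ does not give an input the label $+1$. Gr\"unbaum's inequality
then bounds the Bayesian confidence in that label by $1-1/e$ \cite{GNT}. For fresh inputs the correct
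bound is $1/2+o(1)$. Over all inputs, Gr\"unbaum's constant is attained on typical noiseless data, and no
other linear classifier improves on it.

\begin{theorem}\label{thm:depth}
Let $\tau=0$ and $\alpha>0$. In probability,
\[
 \inf_{\vb\ne0}\ \sup_{\vx\ne0:\ \vb\cdot\vx\le0}\fbo(\vx)\longrightarrow1-\frac1e,
\]
and the same limit holds for the choice $\vb=\vm$.
\end{theorem}

\subsection{Calibration under selection forces memorisation}

Formula \eqref{eq:Y} uses the individual training inputs. The next theorem shows that this is
unavoidable. To read it, recall that the $\va_\mu$ have norm close to $1$ and mutual distances close to
$\sqrt2$.

\begin{theorem}\label{thm:mem}
Let $\alpha,\tau,\delta>0$. There are $\varepsilon>0$, independent of $d$, and deterministic maps
${\rm Dec}_d$ from functions to lists of $n$ vectors, such that the following holds with probability
tending to one. For every function $f$ with $\sup_{0<|\vx|\le2}|f(\vx)-\fbo(\vx)|\le\varepsilon$, all but
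at most $\delta n$ of the signed inputs $\va_\mu$ lie within distance $\delta$ of an entry of
${\rm Dec}_d(f)$.
\end{theorem}

By Theorem~\ref{thm:cal}, this applies with probability tending to one to any predictor with
$\overline\Delta\to0$. In contrast, the single vector $\vm$ suffices for optimal accuracy and calibration
on fresh inputs.

\section{Discussion}

In this model the posterior mean and the data determine the Bayesian uncertainty at every input through
an explicit formula. Three limits of the result should be stated. First, the formula takes $\vm$ as
given. Uniform accuracy needs $\vm$ to within $o(1)$ in Euclidean norm, whereas the GAMP guarantee in
\cite{CLKZ} is $o(\sqrt d)$, and we do not give a message passing algorithm with the finer accuracy.
Second, we do not claim that the exponent $1/4$ is optimal, and our total variation statement has no
rate. Third, the decoder in Theorem~\ref{thm:mem} is not claimed to be efficient. Correlated inputs and
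non-Gaussian priors are natural next cases.

\appendix

\section{Cavity derivation of the local estimates}\label{app:cavity}

In this appendix and in Appendix~\ref{app:response}, we assume $0<\tau\le\tau_0$ for some fixed $\tau_0$.
All estimates are uniform in $\tau$, which will let us reach $\tau=0$ by a limit.

We study the posterior under a tilt $e^{\vh\cdot\vw}$ through derivatives at $\vh=0$. For a smooth
function $F(\vh)$, put $\|F\|_K=\sum_{k\le K}|\nabla^kF(0)|/k!$. \emph{For functions of $\vh$, the
statement $F\prec Y$ means that $\|F\|_K\prec Y$ for every fixed $K$.} These seminorms are
submultiplicative, and
\[
 \|\partial_{\va}F\|_K\le C_K|\va|\|F\|_{K+1},\quad
 \|\nabla F\cdot\nabla \tilde F\|_K\le C_K\|F\|_{K+1}\|\tilde F\|_{K+1},\quad
 \|\tr\nabla^2F\|_K\le C_K\sqrt d\,\|F\|_{K+2}.
\]
We write $T[B]$ for the contraction of a symmetric tensor $T$ with a tensor $B$.

\subsection{Regular measures}

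Call a probability measure \emph{regular} if its density with respect to $\cN(0,I_d)$ is log-concave and
at most $4^{2\alpha d}$. The normalising constant of $\pi$ is the probability of the observed labels given
the inputs. There are $2^n$ label vectors, so this constant is at least $4^{-n}$ with probability at least
$1-2^{-n}$. Removing samples increases it. On this event, $\pi$ and all posteriors with samples removed
are regular for large $d$.

In the next two lemmas, $\langle\cdot\rangle$ is the expectation under an arbitrary regular measure with
mean $\vm$ and covariance $\Sigma$. We put $\Lambda(\vh)=\log\langle e^{\vh\cdot\vw}\rangle$,
$T_k=\nabla^k\Lambda(0)$ and $\langle f\rangle_{\vh}=\langle fe^{\vh\cdot\vw-\Lambda(\vh)}\rangle$. By
\cite{BL}, the Poincar\'e inequality $\Var f\le\langle|\nabla f|^2\rangle$ holds, so $\Sigma\preceq I_d$.
We also use its standard consequence $\|f-\langle f\rangle\|_{L^p}\le C_p\|\nabla f\|_{L^p}$ for $p\ge2$.

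\begin{lemma}\label{lem:reg}
Uniformly over regular measures, for large $d$:
\begin{enumerate}
\item[(i)] $|T_{p+q}[B\otimes B']|\le C_{p+q}|B||B'|$ for tensors $B,B'$ of orders $p,q\ge1$;
\item[(ii)] $|T_k|\le C_k\sqrt d$ for $k\ge1$, and $\tr\Sigma\ge cd$;
\item[(iii)] $\langle(d/\dist(\vw,L)^2)^p\rangle\le C_p$ for each fixed $p\geq1$ and all subspaces $L$
of dimension at most two.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_k(\vw)=\nabla_{\vh}^ke^{\vh\cdot\vw-\Lambda(\vh)}|_{\vh=0}$ be the Appell tensors. They are
centred for $k\ge1$. For symmetric $B$ with slices $B_i$, we have $\partial_{w_i}P_k[B]=kP_{k-1}[B_i]$.
Iterating the Poincar\'e inequality gives
\begin{equation}\label{eq:appell}
 \langle P_k[B]^2\rangle\le(k!)^2|B|^2 .
\end{equation}
The generating function of $\langle P_p\otimes P_q\rangle$ is
$\exp(\Lambda(\vh+\vh')-\Lambda(\vh)-\Lambda(\vh'))$. Hence $\langle P_p\otimes P_q\rangle$ is a sum of
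tensor products of cumulants, over those partitions of the $p+q$ slots in which every block meets both
groups. View each term as an operator from one group of slots to the other. The sum has norm at most
$p!q!$ by \eqref{eq:appell}. The one-block term is $T_{p+q}$, and the other terms are tensor products of
such operators of lower order. Induction gives (i).

For $k\ge2$, (i) bounds each of the $d$ slices of $T_k$, so $|T_k|\le C_k\sqrt d$. For $k=1$, use
$\langle e^{|\vw|^2/4}\rangle\le e^{Cd}$ and Jensen's inequality. Finally, let $L$ be affine of dimension
at most two. Bounding the Gaussian density orthogonal to $L$ by its maximum shows that, for small $s$, the
event $\dist(\vw,L)^2\le sd$ has measure at most $4^{2\alpha d}(Cs)^{(d-2)/2}\le(C's)^{d/4}$. This gives
(iii). With $L=\{\vm\}$ it gives $\tr\Sigma\ge cd$.
\end{proof}

\subsection{The cavity field to order $1/d$}

Let $Z(\omega,V)=\Phi(\omega/\sqrt{V+\tau^2})$, $\ell=\log Z$ and $\ell_j=\partial_\omega^j\ell$, with $V$
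a free variable in a compact subset of $(0,\infty)$. Then $\partial_VZ=\frac12\partial_\omega^2Z$, all
derivatives of $Z$ are bounded, and $|\partial_\omega^jZ|\le C_j(1+|\omega|)^jZ$. So the derivatives of
$\ell$ grow at most polynomially in $\omega$. The site law has mean $\omega+V\ell_1$, variance
$v=V+V^2\ell_2$, and cumulants $V^j\ell_j$ for $j\ge3$. The variable $T$ in \eqref{eq:site} has variance
less than one and density at most $C(1+|\omega|)$. Therefore
\begin{equation}\label{eq:v}
 \max\Big\{\frac c{(1+|\omega|)^2},\ \frac{V\tau^2}{V+\tau^2}\Big\}\le v<V .
\end{equation}

\begin{lemma}\label{lem:cavity}
Fix a regular measure and let $\va\sim\cN(0,I_d/d)$. Define the functions
$c_j=\partial_{\va}^j\Lambda$, $M=c_1$, $U=c_2$ and $\bar U=d^{-1}\tr\nabla^2\Lambda$ of $\vh$. Uniformly
in the measure,
\begin{gather}
 M,\ \tr\nabla^2M\prec1,\qquad U-\bar U,\ \bar U-\bar U(0)\prec d^{-1/2},\qquad
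 c_j\prec d^{-1}\quad(j\ge3),\label{eq:cj}\\
 \log\langle\varphi(\va\cdot\vw)\rangle_{\vh}=\ell(M,U)+\Op(d^{-1}),\qquad
 \frac{\langle\varphi'(\va\cdot\vw)\rangle_{\vh}}{\langle\varphi(\va\cdot\vw)\rangle_{\vh}}
 =\ell_1(M,U)+\Op(d^{-1}).\label{eq:cav}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: cumulants.} We have $\nabla^kc_j(0)=T_{j+k}[\va^{\otimes j}]$. By the Wick expansion and
Gaussian hypercontractivity, each $L^p$ norm of this tensor is at most
$Cd^{-j/2}\sum_{l\le j/2}|T_{j+k}[I_d^{\otimes l}]|$. Lemma~\ref{lem:reg} gives
\[
 |T_r[I_d^{\otimes l}]|\le Cd^{\max(l,1)/2}\qquad\text{unless }(r,l)=(2,1).
\]
(When $r=2l\ge4$, apply (i) to $I_d$ and $I_d^{\otimes(l-1)}$.) This gives $M\prec1$, and
$c_j\prec d^{-\lceil j/2\rceil/2}$ for $j\ge3$. For $j=2$, the term $l=1$ of the Wick expansion is
$\nabla^k\bar U(0)$, which is $O(d^{-1/2})$ for $k\ge1$, and the term $l=0$ is $\Op(d^{-1/2})$. Also
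$\nabla^k\tr\nabla^2M(0)=T_{k+3}[I_d\otimes\va]\prec1$. This proves \eqref{eq:cj}.

\emph{Step 2: reduction to polynomials.} Fix $i\in\{0,1\}$, an order $K$ and a large even integer $N$.
Put $u=\bar U(0)\in[c,1]$, and let ${\rm He}_j$ be the monic Hermite polynomials for $\cN(0,u)$. Define
$\psi$ by
\begin{equation}\label{eq:hermite}
 \varphi^{(i)}(\omega+y)=\sum_{j<N}\partial_\omega^{i+j}Z(\omega,u)\frac{{\rm He}_j(y)}{j!}+\psi(\omega,y).
\end{equation}
For each $\omega$, the function $\psi(\omega,\cdot)$ is orthogonal under $\cN(0,u)$ to all polynomials of
degree less than $N$. Since $\varphi\le1$ and $\varphi'$ is a probability density,
\begin{equation}\label{eq:psi}
 \int|\psi(\omega,y)|e^{-y^2/2s}\,{\rm d}y\le C_Ns^{(N+1)/2}\qquad(s\ge1),
\end{equation}
uniformly in $\omega$ and $\tau$.

Write $\vm=|\vm|\ve_0$ with $|\ve_0|=1$, and take two independent replicas $\vw^1,\vw^2$. Given the
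replicas, let $R$ be the covariance matrix of the Gaussian vector
\[
 (g,y_1,y_2)=\big(\sqrt d\,\va\cdot\ve_0,\ \va\cdot(\vw^1-\vm),\ \va\cdot(\vw^2-\vm)\big),
\]
and let $\cK(R)=\E[\psi(|\vm|g/\sqrt d,y_1)\,\psi(|\vm|g/\sqrt d,y_2)]$. By \eqref{eq:psi}, we may
differentiate the Gaussian density in $R$, and $\cK$ has bounded derivatives of each order near
$R_0={\rm diag}(1,u,u)$. At $R_0$, a derivative of order $j$ multiplies a product density by a polynomial
of degree at most $2j$. Integrating first in $y_1$ shows that all derivatives of $\cK$ of order less than
$N/2$ vanish at $R_0$. For any invertible $R$, \eqref{eq:psi} with $s=\|R\|$ gives
$|\cK(R)|\le C_N\|R\|^{N+2}(\det R)^{-1/2}$. Together,
\[
 |\cK(R)|\le C_N\|R-R_0\|^{N/2}\,\|R\|^{N+2}(\det R)^{-1/2}.
\]
The Poincar\'e inequality bounds every $L^p$ norm of $\|R-R_0\|$ by $C_pd^{-1/2}$. Moreover
\[
 \det R=d^{-2}\dist(\vw^1,\R\ve_0)^2\,\dist(\vw^2,\R\ve_0+\R\vw^1)^2
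\]
has bounded negative moments by Lemma~\ref{lem:reg}(iii). Thus
$\langle\cK(R)^2\rangle^{1/2}\le C_Nd^{-N/4}$.

Put $\Psi=\psi(\va\cdot\vm,\va\cdot(\vw-\vm))$. For every $f(\vw)$ that does not depend on $\va$,
\[
 \E_{\va}\langle f\Psi\rangle^2=\langle f(\vw^1)f(\vw^2)\cK(R)\rangle\le C_Nd^{-N/4}\langle f^2\rangle .
\]
Apply this to each entry of $P_k$ and use \eqref{eq:appell}. We get
$\E\|\langle\Psi\rangle_{\vh}\|_K^2\le Cd^{K-N/4}$. Hence
$\|\langle\Psi\rangle_{\vh}\|_K\le d^{-N/16}$ outside an event of probability $Cd^{K-N/8}$.

\emph{Step 3: the polynomial part.} Let $\omega=M(0)=\va\cdot\vm$. The average
$\langle{\rm He}_j(\va\cdot\vw-\omega)\rangle_{\vh}/j!$ is the coefficient of $t^j$ in
\[
 \exp\Big((M-\omega)t+(U-u)\frac{t^2}2+\sum_{r\ge3}c_r\frac{t^r}{r!}\Big).
\]
By \eqref{eq:cj}, deleting the $c_r$ changes the average of the sum in \eqref{eq:hermite} by
$Z(\omega,u)\Op(d^{-1})$. By the heat equation, what remains is a partial Taylor sum of
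$\partial_\omega^iZ(M,U)$ around $(\omega,u)$ that contains all terms of degree less than $N/2$. Since
$M(0)=\omega$ and $U(0)-u\prec d^{-1/2}$, the Taylor remainder has seminorm
$\|\cdot\|_K\prec d^{K/2-N/4}$.

Given $Q$, we have $|\omega|\le C_Q\sqrt{\log d}$ with probability at least $1-d^{-Q}$. On this event
$Z(\omega,u)\ge d^{-C_Q'}$. We now choose $N$ large in terms of $K$ and $Q$, so that both remainders are
below $Z(\omega,u)/d$. This proves
\[
 \langle\varphi^{(i)}(\va\cdot\vw)\rangle_{\vh}=\partial_\omega^iZ(M,U)+Z(\omega,u)\Op(d^{-1}).
\]
The function $\ell(M,U)-\ell(\omega,u)$ is $\Op(1)$, and its value at $\vh=0$ is $\Op(d^{-1/2})$. Hence
$Z(\omega,u)/Z(M,U)\prec1$, and \eqref{eq:cav} follows.
\end{proof}

\subsection{Removing one or two samples}

From now on $\Lambda$, $T_k$ and $\bar U$ refer to $\pi$. A superscript $\mu$ or $\mu\nu$ means that those
samples are removed. Let $M_\mu,U_\mu$ be the functions of Lemma~\ref{lem:cavity} for $\pi^\mu$ and
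$\va_\mu$, and put
\[
 z_\mu(\vh)=\va_\mu\cdot\nabla\Lambda(\vh),\qquad
 g_\mu(\vh)=\big\langle(\varphi'/\varphi)(\va_\mu\cdot\vw)\big\rangle_{\vh}.
\]
Let $\Omega(\cdot,V)$ be the inverse of $\omega\mapsto\omega+V\ell_1(\omega,V)$, so that
$\omega_\mu=\Omega(z_\mu(0),V)$. Define
\[
 G(z,V)=\ell_1(\Omega(z,V),V),\qquad W(z,V)=V\ell_2(\Omega(z,V),V).
\]

\begin{lemma}\label{lem:loo}
The following estimates hold.
\begin{enumerate}
\item[(a)] $g_\mu=G(z_\mu,U_\mu)+\Op(d^{-1})$ and $\partial_{\va_\mu}g_\mu=W(z_\mu,U_\mu)+\Op(d^{-1})$.
\item[(b)] $\bar U-V$ and $U_\mu-V$ are $\Op(d^{-1/2})$, and $\omega_\mu\prec1$. For $\mu\ne\nu$, we have
$|\vm-\vm^{\mu\nu}|\prec1$ and $\omega_\mu-\va_\mu\cdot\vm^{\mu\nu}\prec d^{-1/2}$.
\item[(c)] $\va_\mu^\top\Sigma\va_\nu=v_\mu\mathbf 1(\mu=\nu)+\Op(d^{-1/2})$.
\item[(d)] For each $k\ge1$,
$\ \sup_{|\vx|=1}\sum_\mu\big(\nabla^k(U_\mu-\bar U)(0)[\vx^{\otimes k}]\big)^2\prec d^{-1/2}$.
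\end{enumerate}
\end{lemma}

\begin{proof}
Since $\va_\mu=\pm\vx^\mu$, Lemma~\ref{lem:cavity} applies to $\pi^\mu$ and $\va_\mu$ after a union bound
over the sign. It gives
\begin{equation}\label{eq:add}
 \Lambda-\Lambda^\mu=\ell(M_\mu,U_\mu)+{\rm const}+\Op(d^{-1}),\qquad
 g_\mu=\ell_1(M_\mu,U_\mu)+\Op(d^{-1}).
\end{equation}
Differentiate along $\va_\mu$, using $\partial_{\va_\mu}M_\mu=U_\mu$ and
$\partial_{\va_\mu}U_\mu\prec d^{-1}$. This yields
\begin{equation}\label{eq:z}
 z_\mu=M_\mu+U_\mu\ell_1(M_\mu,U_\mu)+\Op(d^{-1}),\qquad
 \partial_{\va_\mu}g_\mu=U_\mu\ell_2(M_\mu,U_\mu)+\Op(d^{-1}).
\end{equation}
By \eqref{eq:v} and $M_\mu(0)\prec1$, each derivative of $\Omega$, $G$ and $W$ is $\Op(1)$ on the disc of
radius $d^{-1/4}$ around $(z_\mu(0),U_\mu(0))$. So $M_\mu=\Omega(z_\mu,U_\mu)+\Op(d^{-1})$, and (a) follows.

Equation \eqref{eq:add}, and the same equation for the pair $\pi^\mu,\pi^{\mu\nu}$, imply
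\begin{equation}\label{eq:stab}
 |T_k-T_k^\mu|+|T_k^\mu-T_k^{\mu\nu}|\prec1\quad(k\ge1),\qquad \bar U-\bar U^\mu\prec d^{-1}.
\end{equation}
For the last bound, take the Laplacian of \eqref{eq:add} and note that $\tr\nabla^2M_\mu$ and
$\tr\nabla^2U_\mu$ are $\Op(1)$ by \eqref{eq:cj}. We shall also use that, for a symmetric tensor $B$
independent of $\vx^\mu$,
\begin{equation}\label{eq:chaos}
 |B[\va_\mu]|\prec|B|/\sqrt d,\qquad |B[\Xi_\mu]|\prec|B|/d,\qquad
 \text{where }\Xi_\mu=\va_\mu\otimes\va_\mu-I_d/d .
\end{equation}

By Bayes' rule, $\bar U(0)-V=\E[\,|\vw_\star|^2/d-1\,|\,\cD]$. This is $\Op(d^{-1/2})$ by Jensen's
inequality. With \eqref{eq:cj} and \eqref{eq:stab} we obtain the first two bounds in (b), and then
$\omega_\mu=\va_\mu\cdot\vm^\mu+\Op(d^{-1/2})$. The rest of (b) follows from \eqref{eq:stab} and
\eqref{eq:chaos}.

For (c), differentiate the first identity in \eqref{eq:z} along $\va_\nu$ at $\vh=0$. By (b),
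\[
 \va_\mu^\top\Sigma\va_\nu=\frac{v_\mu}V\,\va_\mu^\top\Sigma^\mu\va_\nu+\Op(d^{-1/2}).
\]
Here $\va_\mu^\top\Sigma^\mu\va_\nu$ equals $U_\mu(0)$ if $\nu=\mu$, and is $\Op(d^{-1/2})$ otherwise by
\eqref{eq:chaos}.

For (d), by \eqref{eq:stab} we may replace $\nabla^k(U_\mu-\bar U)(0)$ by
$t_\mu=T^\mu_{k+2}[\Xi_\mu]$. For $\nu\neq\mu$, put $t_\mu^\nu=T_{k+2}^{\mu\nu}[\Xi_\mu]$.
Lemma~\ref{lem:reg}(ii), \eqref{eq:stab} and \eqref{eq:chaos} give
\[
 |t_\mu|+|t_\mu^\nu|\prec d^{-1/2},\qquad |t_\mu-t_\mu^\nu|\prec d^{-1}.
\]
Next, $t_\mu^\nu\cdot t_\nu^\mu=B[\Xi_\mu]$ for the matrix $B=T_{k+2}^{\mu\nu}[t_\nu^\mu]$. This matrix is
independent of $\vx^\mu$, and $|B|\prec d^{-1/2}$ by Lemma~\ref{lem:reg}(i). Hence
$t_\mu\cdot t_\nu\prec d^{-3/2}$ for $\mu\ne\nu$. The Gram matrix of the $t_\mu$ therefore has absolute
row sums, and so operator norm, $\Op(d^{-1/2})$. Since $|\vx^{\otimes k}|=1$, this proves (d).
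\end{proof}

\section{Proof of theorems}\label{app:proofs}

We use the standard bounds $\|A\|\le C$, which holds with probability $1-e^{-cd}$, and
$|\va_\mu|=1+\Op(d^{-1/2})$. By Lemmas~\ref{lem:reg}(ii) and \ref{lem:loo}(b), $V\ge c$ with probability
$1-O(d^{-Q})$. By \eqref{eq:v}, $D_\mu\geq0$ and $1/v_\mu\prec1$.

\subsection{Response of the posterior to a tilt}\label{app:response}

\emph{Scalar derivatives.} Let $\theta=1+V\ell_2=v/V$. From $\partial_V\ell=(\ell_2+\ell_1^2)/2$ we get
$\Omega_z=1/\theta$ and $\Omega_V=-\ell_1-V\ell_3/(2\theta)$. So at the point $(z_\mu(0),V)$,
\[
 G_z=\frac{\ell_2}\theta=-D_\mu,\qquad G_V=\frac{\ell_3}{2\theta}=\beta_\mu,\qquad W_z=2V\beta_\mu,\qquad
 W_V=\ell_2\theta+\frac{V\ell_4}2-\frac{V^2\ell_3^2}{2\theta}=-\chi_\mu .
\]
We need the following inequality of \cite{CFM}: if a law has a log-concave density with respect to a
Gaussian of variance $V$, and $\E f'=0$, then $\Var f\le\frac V2\E f'^2$. For the site law and
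$f(z)=(z-\E z)^2$, it reads $\kappa_{4,\mu}+2v_\mu^2\le2Vv_\mu$. Hence $\chi_\mu\ge0$, and so
$\|H\|\prec1$.

\emph{Exact identities.} Integrating by parts under the tilted posterior, and then taking a divergence,
gives
\begin{equation}\label{eq:stein}
 \nabla\Lambda(\vh)=\vh+\sum_\mu g_\mu(\vh)\va_\mu,\qquad
 d\,\bar U(\vh)=d+\sum_\mu\partial_{\va_\mu}g_\mu(\vh).
\end{equation}
For a unit vector $\vx$, consider the Taylor series in $t$ of
\[
 \vp=\nabla\Lambda(t\vx)-\vm,\qquad \vdelta=A\vp,\qquad \eta=\bar U(t\vx)-\bar U(0),\qquad
 \eta_\mu=U_\mu(t\vx)-U_\mu(0).
\]
None has a constant term. We truncate at a fixed order, and let $|\cdot|$ denote the sum of the norms of
the coefficients. Lemmas~\ref{lem:reg} and \ref{lem:loo} give
\begin{equation}\label{eq:sizes}
 |\vp|+|\vdelta|\prec1,\qquad |\eta|+|\eta_\mu|\prec d^{-1/2},\qquad
 \sum_\mu|\eta_\mu-\eta|^2\prec d^{-1/2}.
\end{equation}
Those lemmas bound quantities that do not involve $\vx$. So \eqref{eq:sizes}, and everything that follows
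in this subsection, holds \emph{simultaneously for all unit $\vx$}.

\emph{Linearisation.} Let $J_\mu(\delta)$ be the Taylor series in $\delta$ of
$G(z_\mu(0)+\delta,V)-G(z_\mu(0),V)+D_\mu\delta$. It starts at order two and has coefficients $\Op(1)$.
Expanding Lemma~\ref{lem:loo}(a) gives
\begin{align*}
 g_\mu(t\vx)-g_\mu(0)&=-D_\mu\delta_\mu+J_\mu(\delta_\mu)+\beta_\mu\eta_\mu
   +\Op\big(d^{-1/2}|\delta_\mu|+d^{-1}\big),\\
 \partial_{\va_\mu}g_\mu(t\vx)-\partial_{\va_\mu}g_\mu(0)&=2V\beta_\mu\delta_\mu-\chi_\mu\eta_\mu
   +\Op\big(|\delta_\mu|^2+d^{-1}\big).
\end{align*}
Sum the second line over $\mu$. By \eqref{eq:stein}, \eqref{eq:sizes} and the Cauchy--Schwarz inequality,
\[
 \Big(d+\sum_\mu\chi_\mu\Big)\eta=2V\vbeta\cdot\vdelta+\Op(d^{1/4}).
\]
Since $\chi_\mu\ge0$, this determines $\eta$ up to $\Op(d^{-3/4})$. In the first line, replace $\eta_\mu$
by $\eta$ and then by this value. As $|\vbeta|\prec\sqrt d$, the vector of errors has norm
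$\Op(d^{-1/4})$. With $\bm J=(J_\mu(\delta_\mu))_\mu$, the first identity in \eqref{eq:stein} becomes
\begin{equation}\label{eq:master}
 H\vp=t\vx+A^\top\bm J+\Op(d^{-1/4}).
\end{equation}

\emph{First order.} The coefficient of $t$ is $\Sigma\vx$ in $\vp$, and zero in $\bm J$. Hence
\begin{equation}\label{eq:HS}
 \|H\Sigma-I_d\|\prec d^{-1/4}.
\end{equation}

\emph{Higher orders.} Multiply \eqref{eq:master} by $\Sigma$ and use the transpose of \eqref{eq:HS}:
\begin{equation}\label{eq:p}
 \vp=t\Sigma\vx+\Sigma A^\top\bm J+\Op(d^{-1/4}).
\end{equation}
Put $s_\mu=\va_\mu^\top\Sigma\vx$, so that $\sum_\mu s_\mu^2\le C$. We have
$\sum_\nu|J_\nu(\delta_\nu)|\prec\sum_\nu|\delta_\nu|^2\prec1$. Taking the inner product of \eqref{eq:p}
with $\va_\mu$, and using Lemma~\ref{lem:loo}(c), therefore decouples the sites:
\begin{equation}\label{eq:scalar}
 \delta_\mu=ts_\mu+v_\mu J_\mu(\delta_\mu)+\Op(d^{-1/4}).
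\end{equation}

This equation can be solved exactly when the error is dropped. Let $\Gamma_\mu$ be the cumulant generating
function of the centred site law. Tilting $P_{\omega_\mu,V}$ by $e^{\lambda z}$ gives
$P_{\omega_\mu+V\lambda,V}$ and shifts the mean by $\Gamma_\mu'(\lambda)$. The identity $z=\Omega+VG$ then
gives $\Gamma_\mu'=V\lambda+V(-D_\mu\Gamma_\mu'+J_\mu(\Gamma_\mu'))$, that is,
\begin{equation}\label{eq:Gamma}
 \Gamma_\mu'(\lambda)=v_\mu\lambda+v_\mu J_\mu(\Gamma_\mu'(\lambda)).
\end{equation}
So the exact solution is $\hat\delta_\mu=\Gamma_\mu'(ts_\mu/v_\mu)$, and $|\hat\delta_\mu|\prec|s_\mu|$.
Because $J_\mu$ starts at order two, \eqref{eq:scalar} expresses each coefficient of $\delta_\mu$ through
the earlier ones. Induction on the order gives $|\delta_\mu-\hat\delta_\mu|\prec d^{-1/4}$, and then
\[
 |J_\mu(\delta_\mu)-J_\mu(\hat\delta_\mu)|\prec d^{-1/4}(|\delta_\mu|+|s_\mu|).
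\]
Take the inner product of \eqref{eq:p} with $\vx$ and apply the Cauchy--Schwarz inequality:
\[
 \vx\cdot\vp=t\,\vx^\top\Sigma\vx+\sum_\mu s_\mu J_\mu(\hat\delta_\mu)+\Op(d^{-1/4}).
\]
The left side is $\sum_{k\ge2}T_k[\vx^{\otimes k}]t^{k-1}/(k-1)!$, and \eqref{eq:Gamma} evaluates the
right side. Comparing coefficients gives, for each $k\ge3$,
\begin{equation}\label{eq:tensor}
 \sup_{|\vx|=1}\Big|T_k[\vx^{\otimes k}]
 -\sum_\mu\kappa_{k,\mu}\Big(\frac{\va_\mu^\top\Sigma\vx}{v_\mu}\Big)^k\Big|\prec d^{-1/4}.
\end{equation}
We also record the second identity in \eqref{eq:stein} at $\vh=0$:
\begin{equation}\label{eq:trace}
 V=1+\frac Vd\sum_\mu\ell_2(\omega_\mu,V)+\Op(d^{-1/2}).
\end{equation}

\subsection{Proof of Theorems \ref{thm:cov}, \ref{thm:main} and \ref{thm:cal}}

\paragraph{The noiseless case.} Fix $d$, use the same $\vw_\star,\vx^\mu,\xi^\mu$ for all $\tau$, and let
$\tau\downarrow0$ along a sequence. Almost surely the labels are eventually constant, and the cone
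$\{A\vw>0\}$ has positive Gaussian measure. By dominated convergence, all moments of $\pi$ and
$\pi^{\mu\nu}$ converge to their values at $\tau=0$. When the limit of $V$ is positive, so do
$\omega_\mu$, the site cumulants and $H$.

Consider the bounds $V\ge c$, \eqref{eq:HS}, \eqref{eq:tensor}, \eqref{eq:trace},
Lemma~\ref{lem:loo}(c), and the bounds on $\omega_\mu$ and $\vm-\vm^{\mu\nu}$ in Lemma~\ref{lem:loo}(b).
Each is a non-strict inequality between such quantities, so it holds at $\tau=0$ whenever it holds
infinitely often along the sequence. The probability estimates are uniform in $\tau$, and
$\P(\limsup E_j)\ge\limsup\P(E_j)$. Hence these bounds also hold for $\tau=0$. They are the only cavity
estimates used below.

\paragraph{Proof of Theorem \ref{thm:cov}.} The symmetric matrix $\Sigma^{1/2}H\Sigma^{1/2}$ is similar
to $H\Sigma$. By \eqref{eq:HS} its eigenvalues are close to one, so $H$ is positive definite. The second
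bound follows from $H^{-1}=\Sigma(H\Sigma)^{-1}$ and $\|\Sigma\|\le1$.\qed

\paragraph{Proof of Theorem \ref{thm:main}.} By homogeneity we may take $|\vx|=1$. Then
$\sigma(\vx)^{-2}\le\|H\|\prec1$. Let
\[
 \tilde r_\mu=\frac{\va_\mu^\top\Sigma\vx}{(v_\mu\,\vx^\top\Sigma\vx)^{1/2}} .
\]
Theorem~\ref{thm:cov} gives $\sum_\mu r_\mu^2\prec1$ and $\sum_\mu(r_\mu-\tilde r_\mu)^2\prec d^{-1/2}$,
uniformly in $\vx$. So \eqref{eq:tensor} implies \eqref{eq:cum}.

We also get $|S(\vx)|\prec d^{1/4}$. By Lemma~\ref{lem:loo}(c), the Gram matrix of the vectors
$\Sigma^{1/2}\va_\mu/\sqrt{v_\mu}$, $\mu\in S(\vx)$, has norm at most $1+\Op(d^{-1/4})$. This bounds
$\sum_{S(\vx)}\tilde r_\mu^2$, and so $\Var\hat Y_{\vx}=1+\Op(d^{-1/4})$. The same holds for
$\Var Y_{\vx}$. The $\zeta_\mu$ are standardised and log-concave, so $|\kappa_k(\zeta_\mu)|\le C_k$. The
indices outside $S(\vx)$ therefore contribute $\Op(d^{-1/8})$ to the sum in \eqref{eq:cum}. Thus each
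fixed cumulant of $Y_{\vx}$ is within $\Op(d^{-1/8})$ of that of $\hat Y_{\vx}$, uniformly in $\vx$.

Both variables are centred and log-concave. We use the following fact \cite[Proposition~2]{CS}.
\begin{quote}
(LC) If log-concave densities converge weakly to a density, then they converge in total variation and all
their moments converge.
\end{quote}
Centred log-concave laws with variance in $[1/2,2]$ have uniformly exponential tails. So they are
determined by their moments and, by (LC), form a compact set in total variation. Hence for every
$\varepsilon>0$ there are $K$ and $\varepsilon'>0$ such that two of these laws are $\varepsilon$-close in
total variation whenever their first $K$ cumulants are $\varepsilon'$-close. This proves the total
variation statement. The statement on $\fu$ follows, because $\fbo$ is given by the same formula with
$Y_{\vx}$ in place of $\hat Y_{\vx}$.\qed

\paragraph{Proof of Theorem \ref{thm:cal}.} For every rule $\vx=\vx(\cD)$ we have
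$\E[f_\star(\vx)|\cD]=\fbo(\vx)$. Jensen's inequality gives
\[
 \E[\hat f(\vx)-\fbo(\vx)]\le\E|\Delta_{\hat f(\vx)}|\le\E|\hat f(\vx)-\fbo(\vx)| .
\]
The function $\hat f-\fbo$ is odd, so its supremum is its uniform norm. Choosing an almost maximiser by
measurable selection proves the identity. The last claim follows by bounded convergence.\qed

\subsection{Typical data sets}\label{app:typical}

\begin{lemma}\label{lem:typ}
Fix $L>0$. With probability tending to one, $c\le V\le1-c$, and at most a fraction $L^{-2}+o(1)$ of the
$\omega_\mu$ lie outside $[-L,L]$. If $\tau=0$, at least a fraction $c_L>0$ lie below $-L$.
\end{lemma}

\begin{proof}
Let $P_\star$ be the law of a fresh signed input given $\vw_\star$. For bounded Lipschitz $F$, put
$X_\mu=F(\omega_\mu)-\int F(\va\cdot\vm)P_\star({\rm d}\va)$. By Lemma~\ref{lem:loo}(b), replacing
$\omega_\mu$ by $\va_\mu\cdot\vm^{\mu\nu}$ and $\vm$ by $\vm^{\mu\nu}$ changes $X_\mu$ by
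$\Op(d^{-1/2})$. After the same replacement in $X_\nu$, the two are independent and centred given
$\vw_\star$ and the other samples. Hence $n^{-1}\sum_\mu X_\mu\to0$ in $L^2$.

The choice $F(\omega)=\min(1,\omega^2/L^2)$ gives the upper bound on the fraction, since $|\vm|^2\le d$.
As $\ell_2<0$, equation \eqref{eq:trace} then gives $V\le1-c$. Given $\cD$, the overlap
$\vm\cdot\vw_\star/d$ has mean $1-V$ and variance at most $1/d$. So for $\tau=0$, the pair
$(\va\cdot\vw_\star,\va\cdot\vm)$ under $P_\star$ is a Gaussian vector conditioned on its first entry
being positive, with variances $1+o(1)$ and $1-V$, and covariance $1-V+o(1)$. This Gaussian is uniformly
non-degenerate, so $P_\star(\va\cdot\vm<-L-1)$ is bounded below.
\end{proof}

The lemma justifies the remark after Theorem~\ref{thm:cov}. Log-concavity gives $\chi_\mu\le C$. Each
$\beta_\mu$ is positive, and $\beta_\mu\geq c$ when $|\omega_\mu|\le2$. If $\alpha<1$, the least singular
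value of $A^\top$ is bounded below, so $|A^\top\vbeta|^2\ge cd$. If $\tau=0$, the same follows from
$\vm\cdot A^\top\vbeta=\sum_\mu\beta_\mu\,\va_\mu\cdot\vm\ge cd$, where all terms are positive.

By a diagonal argument, we can fix sets of \emph{typical} data, with probability tending to one, on which
Lemma~\ref{lem:typ} and all the estimates above hold with deterministic error bounds. For typical data put
\[
 \ve=\vm/|\vm|^2,\qquad \vu_\mu=\va_\mu/\sqrt{v_\mu}.
\]
Under $\pi$, the variable $\ve\cdot\vw$ has mean one and variance at most $|\ve|^2\le C/d$. Adding a
multiple of $\ve$ to an input thus acts as an intercept. By Lemma~\ref{lem:loo}(c), \eqref{eq:tensor} and
the compactness argument above, $\vu_\mu\cdot(\vw-\vm)$ is within $o(1)$ of $\zeta_\mu$ in total
variation, uniformly in $\mu$.

\subsection{Proof of Theorem \ref{thm:gauss}}

Suppose the claim fails. Then there are typical data sets with $d\to\infty$, and Gaussian predictors whose
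uniform errors on $0<|\vx|\le2$ tend to zero. Choose $\mu$ with $|\omega_\mu|\le2$. Pass to a subsequence
along which $(\omega_\mu,V)$ converges, and let $z$ have the limiting site law. For each fixed $s$, we have
$|\va_\mu-s\ve|\to1$ and
\[
 \fbo(\va_\mu-s\ve)\to\P(z+\tau\xi>s)=:\Phi(\lambda(s)).
\]
The function $\lambda$ is finite, continuous and strictly decreasing on an interval $\mathcal I$, which is
$\R$ if $\tau>0$ and $(0,\infty)$ if $\tau=0$. It tends to $-\infty$ as $s\to\infty$.

On the same line, each Gaussian predictor equals $\Phi(l(s)/\sqrt{q(s)})$, with $l$ affine and $q\ge0$ of
degree at most two. Rescale so that the coefficient vector of $(l^2,q)$ has norm one, and pass to a limit.
We obtain $l^2=\lambda^2q$ on $\mathcal I$, with $(l,q)\ne0$ and hence $q\ne0$. A non-negative $q$ has
degree zero or two, and degree two would keep $\lambda$ bounded as $s\to\infty$. So $q$ is constant, and
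the monotone function $\lambda$ is affine. If $\tau>0$, this makes $z+\tau\xi$ Gaussian, although its third
cumulant is positive. If $\tau=0$, it contradicts $\lambda(s)\to+\infty$ as $s\downarrow0$.\qed

\subsection{Proof of Theorem \ref{thm:depth}}

A log-concave variable lies on each side of its mean with probability at least $1/e$ \cite{LV}. So
$\fbo(\vx)\le1-1/e$ whenever $\vm\cdot\vx\le0$. It remains to prove the lower bound, uniformly in $\vb$.

If $\vb\cdot\vm\le0$, take $\vx=\vm$, for which $\fbo\to1$. Otherwise, rescale so that $\vb\cdot\ve=1$,
and put $t(\vy)=\vy\cdot(\vb-\vm)$. The input $\vx=\vy-(\vb\cdot\vy)\ve$ satisfies $\vb\cdot\vx=0$ and
\[
 \vx\cdot\vw=\vy\cdot(\vw-\vm)-t(\vy)-\big(t(\vy)+\vy\cdot\vm\big)(\ve\cdot\vw-1).
\]
For the vectors $\vy$ used below, $\vy\cdot\vm=o(\sqrt d)$ and $\vy\cdot\vw$ is log-concave with variance
$1+o(1)$. Hence $\vx\ne0$ and, uniformly in the value of $t(\vy)$,
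\[
 \fbo(\vx)=\pi\big(\vy\cdot(\vw-\vm)>t(\vy)\big)+o(1).
\]

Fix $k$. As $\omega\to-\infty$, the standardised site law tends to the law of $E-1$, where $E$ is a
standard exponential. By Lemma~\ref{lem:typ}, there is a set $S$ of $k$ indices for which the distribution
function of $\zeta_\mu$ is within $1/k$ of that of $E-1$. If $t(\vu_\mu)\ge-k^{-1/4}$ for some $\mu\in S$,
the choice $\vy=-\vu_\mu$ gives
\[
 \fbo(\vx)\ge\P(E<1-k^{-1/4})-1/k-o(1).
\]
Otherwise take $\vy=k^{-1/2}\sum_{\mu\in S}\vu_\mu$. Then $t(\vy)<-k^{1/4}$, and the variance is $1+o(1)$
by Lemma~\ref{lem:loo}(c). Chebyshev's inequality gives $\fbo(\vx)\ge1-k^{-1/2}-o(1)$. Letting
$k\to\infty$ finishes the proof.\qed

\subsection{Proof of Theorem \ref{thm:mem}}

The decoder chooses any typical data set $\cD'$ whose Bayesian confidence is within $\varepsilon$ of $f$ on
$0<|\vx|\le2$, and returns its signed inputs. Such a set exists whenever $\cD$ is typical. Take $L$ with
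$L^{-2}<\delta$. By Lemma~\ref{lem:typ} and an argument by contradiction, it suffices to prove the
following claim, in which primes refer to $\cD'$.

\smallskip\noindent\emph{Claim. Let $\cD,\cD'$ be sequences of typical data sets with $d\to\infty$ and
$\sup_{|\vx|\le2}|\fbo-\fbo'|\to0$. If $|\omega_\mu|\le L$, then $\min_\nu|\va_\mu-\va_\nu'|\to0$.}

\smallskip\emph{Step 1: the second and third cumulants agree.} We have $\fbo(\ve)\to\Phi(1/\tau)$. Since
$\Sigma'\preceq I_d$, we also have $\fbo'(\ve)=\Phi(\ve\cdot\vm'/\tau)+o(1)$. So $\ve\cdot\vm'\to1$. For
$\vx\perp\vm$ with $|\vx|\le1$ and fixed $s$, it follows that
\[
 \fbo(\vx-s\ve)=\P(\vx\cdot\vw+\tau\xi>s)+o(1),\qquad
 \fbo'(\vx-s\ve)=\P(\vx\cdot\vw'+\tau\xi>s)+o(1).
\]
Both laws on the right are log-concave, and the first is centred with variance in $[\tau^2,1+\tau^2]$.
Along any sequence of such $\vx$ they have the same subsequential limits. By (LC), their first three
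cumulants differ by $o(1)$, uniformly in $\vx$.

In particular, the component of $\vm'$ orthogonal to $\vm$ is $o(1)$. The vectors $\va_\mu$ and $\va'_\nu$
are within $o(1)$ of $\vm^\perp$ and $\vm'^\perp$ respectively, so all of them are within $o(1)$ of
$\vm^\perp$. By \eqref{eq:v}, the variances $v_\mu,v'_\nu$ lie in $[c,1]$. Polarisation and
Lemma~\ref{lem:reg}(i) now show that the forms $\Sigma-\Sigma'$ and $T_3-T_3'$ are uniformly $o(1)$ on
arguments taken from the vectors $\vu_\mu$ and $\vu_\nu'$.

\emph{Step 2: they determine the inputs.} Polarising \eqref{eq:tensor} gives, for bounded vectors,
\begin{equation}\label{eq:T3}
 T_3[\vx,\vy,\vz]=\sum_{j}\gamma_j(\vu_j^\top\Sigma\vx)(\vu_j^\top\Sigma\vy)(\vu_j^\top\Sigma\vz)+o(1).
\end{equation}
We have $\sum_j(\vu_j^\top\Sigma\vy)^2\le C|\vy|^2$. With Lemma~\ref{lem:loo}(c), this yields
\[
 T_3[\vu_\mu,\vy,\vz]=\gamma_\mu(\vu_\mu^\top\Sigma\vy)(\vu_\mu^\top\Sigma\vz)+o(1).
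\]
The same formulas hold with primes. Let $\varrho_\nu=\vu_\mu^\top\Sigma'\vu_\nu'$. Evaluate $T_3$ and
$T_3'$ on $(\vu_\mu,\vu_\mu,\vu'_\nu)$ and on $(\vu_\mu,\vu_\nu',\vu_\nu')$. By Step 1, uniformly in $\nu$,
\[
 \gamma_\mu\varrho_\nu=\gamma_\nu'\varrho_\nu^2+o(1),\qquad
 \gamma_\mu\varrho_\nu^2=\gamma_\nu'\varrho_\nu+o(1),\qquad\text{hence}\quad
 \gamma_\mu\varrho_\nu(1-\varrho_\nu^2)=o(1).
\]
Since $|\omega_\mu|\le L$, the skewness $\gamma_\mu$ is bounded below. The primed version of \eqref{eq:T3}
at $(\vu_\mu,\vu_\mu,\vu_\mu)$ gives
\[
 \gamma_\mu=\sum_\nu\gamma_\nu'\varrho_\nu^3+o(1)\le C\max_\nu(\varrho_\nu)_++o(1).
\]
So the largest $\varrho_\nu$ is bounded below by a positive constant, and therefore tends to one. For this
$\nu$ we get $(\vu_\mu-\vu'_\nu)^\top\Sigma(\vu_\mu-\vu'_\nu)\to0$. By \eqref{eq:v},
$D\preceq\tau^{-2}I_n$, so $H\preceq CI_d$, and Theorem~\ref{thm:cov} gives $\Sigma\succeq cI_d$. Thus
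$|\vu_\mu-\vu_\nu'|\to0$. Both $|\va_\mu|$ and $|\va'_\nu|$ tend to one, so $|\va_\mu-\va_\nu'|\to0$.\qed

\end{document}
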